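# On the Spurious Limits of Posterior Distributions in the Discrete Case

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Freedman (1963) showed that a Bayesian who samples from a distribution $\theta$ on the positive integers can become certain of something false. Suppose $\theta$ charges infinitely many states, and let $q$ be any other stochastic or substochastic vector. His Theorem 5 supplies a prior which charges every neighborhood of $\theta$, yet whose posterior tends almost surely to the point mass at $q$. That prior is built for one $\theta$. A statistician, however, chooses one prior and faces a whole family $E$ of possible distributions. On which families can a single prior fail, and which patterns of error $\theta\mapsto T(\theta)$ can it produce?

The main result, Theorem 3, concerns the second question. Let $E$ be a $\sigma$-compact family of infinitely supported distributions. Call two distributions tail equivalent if they are proportional from some state on. Under a side condition, $T$ is the limit of some posterior throughout $E$ *if and only if* $T$ is of the first Baire class and $\log T$ is cyclically monotone on each tail class. The prior can then be taken nonatomic, of full support, and concentrated on strictly positive distributions. The side condition holds when $T$ is continuous and strictly positive, when $T$ is constant on tail classes, and in further cases listed in Section 5. Necessity needs neither the side condition nor $\sigma$-compactness.

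Freedman's theorem, apart from its restriction on the carrier of the prior, is the case in which $E$ is a single point. In general, the errors can be far more systematic. There is one prior under which, for every $\gamma>0$, Poisson data with mean $\gamma$ drive the posterior to the Poisson distribution with mean $1/\gamma$. On the other hand, some errors are impossible: no prior reverses the order of the parameter in a family obtained by inflating the probability of one state.

The first question is answered in Sections 3 and 4, for arbitrary families and priors of full support. Every such prior is consistent at all distributions whose tails eventually lie below a certain positive sequence, which depends on the prior. Conversely, given a positive sequence and a vector $q$, one such prior leads to $q$ from all distributions whose tails eventually lie above the sequence. Section 5 states Theorem 3 and proves necessity. Section 6 proves sufficiency, using two lemmas from Section 4. Neither depends on Section 3.

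## 2. Notations and definitions

Let $I=\{1,2,\dots\}$. Let $L$ be the set of $\lambda:I\to[0,1]$ with $\sum_i\lambda(i)\le1$. It is compact in the product topology, which is given by the metric
$$d(\lambda,\lambda')=\sum_i2^{-i}|\lambda(i)-\lambda'(i)|\le1 .$$
Let $\Lambda$ consist of the $\lambda$ with sum $1$, and $\Lambda_\infty$ of those members of $\Lambda$ with infinitely many nonzero coordinates. On $\Lambda$ the topology agrees with that of the $l_1$-norm $\|\cdot\|$. A vector is *positive* if all its coordinates exceed $0$. For $\theta\in\Lambda$ put
$$r_\theta(m)=\sum_{i>m}\theta(i).$$
This is continuous in $\theta$, and tends to $0$ uniformly on compact subsets of $\Lambda$ as $m\to\infty$.

A *count vector* $v$ is a sequence of nonnegative integers with finite sum $|v|$. Its *top* is the largest $i$ with $v_i>0$. Write $\lambda^v=\prod_i\lambda(i)^{v_i}$, with $0^0=1$. A *prior* is a Borel probability $\mu$ on $L$. Its posterior given $v$ is
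$$\mu[v](d\lambda)=\lambda^v\mu(d\lambda)\Big/\int\lambda^v\,d\mu ,$$
provided the denominator is not $0$. A prior is *full* if it charges every nonempty open subset of $L$; its posteriors are then always defined. It is *regular* if it is full, nonatomic, and concentrated on the positive members of $\Lambda$.

Under $P_\theta$ the observations $X_1,X_2,\dots$ are independent with distribution $\theta$. For the first $n$ of them, $U_n$ is the maximum, $p_n$ the empirical distribution, and $\mu_n$ the posterior. The Bayes estimate is the mean of $\mu_n$. Probabilities on $L$ carry the weak\* topology, metrized by the Kantorovich distance $W$ associated with $d$. Thus $W\le1$ and $W(\rho,\delta_q)=\int d(\lambda,q)\,\rho(d\lambda)$.

**Definition 1.** Let $E\subset\Lambda$ and $T:E\to L$. The prior $\mu$ *realizes* $T$ if $\mu_n\to\delta_{T(\theta)}$ a.s. $[P_\theta]$ for every $\theta\in E$. It realizes $T$ *in probability* if, for every $\theta\in E$, the posterior is defined with $P_\theta$-probability tending to $1$ and converges in probability to $\delta_{T(\theta)}$. The pair $(\theta,\mu)$ is *consistent* if $\mu_n\to\delta_\theta$ a.s. $[P_\theta]$.

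For $\theta\in\Lambda_\infty$ and $K\ge1$, split the vector $\theta/r_\theta(K)$ into a head and a tail:
$$x_K(\theta)=\Big(\frac{\theta(i)}{r_\theta(K)}\Big)_{i\le K},\qquad t_K(\theta)=\Big(\frac{\theta(i)}{r_\theta(K)}\Big)_{i>K}.$$
These maps are continuous into $R^K$ and $l_1$, and together they determine $\theta$. Call $\theta$ and $\theta'$ *tail equivalent* if $t_K(\theta)=t_K(\theta')$ for some $K$. This says that $\theta(i)=c\,\theta'(i)$ for some $c>0$ and all large $i$. The equivalence classes are the *tail classes*.

**Definition 2.** Let $E\subset\Lambda_\infty$ and $T:E\to L$. When $T(\theta)$ is positive, put $y_K(\theta)=(\log T(\theta)(i))_{i\le K}$. The map $T$ is *tail monotone* if
$$\sum_{j=1}^k\big\langle x_K(\theta_{j+1})-x_K(\theta_j),\;y_K(\theta_j)\big\rangle\le0\tag{1}$$
for every $K$ and every cycle $\theta_1,\dots,\theta_k,\theta_{k+1}=\theta_1$ in $E$ on which $t_K$ is constant and $T$ is positive. It is of the *first Baire class* if each of its coordinates is a pointwise limit of continuous real functions on $E$.

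Inequality (1) is cyclic monotonicity in the sense of Rockafellar (1966), imposed only within tail classes.

The closest earlier results are as follows. By Doob (1949), a prior on $\Lambda$ is consistent almost everywhere with respect to itself. Freedman (1963) proved that a full prior is consistent at every finitely supported $\theta$. He also announced, in his Remark 6, a full prior that is consistent only on a set of the first category. Freedman (1965) showed that inconsistent pairs $(\theta,\mu)$ are topologically generic, and Huttegger, Walsh and Zaffora Blando (2025) made this effective. Freedman and Diaconis (1983) obtained inconsistency by mixing a tail-free prior with a point mass. Other examples are in [3] and [12].

In the positive direction, Schwartz (1965) proved consistency when the prior charges all Kullback–Leibler neighborhoods of $\theta$; see Kleijn (2021) for weaker conditions. I know of no earlier characterization of the realizable maps, or of the families on which a full prior can fail.

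## 3. Bayes' estimates are consistent at light tails

The first theorem extends Freedman's Theorem 1, for full priors, beyond finite supports.

**Theorem 1.** *For every full prior $\mu$ there is a positive sequence $\varphi$ such that, for all $\theta\in\Lambda$:*

(i) *if $r_\theta(m)\le\varphi(m)$ for all large $m$, then $(\theta,\mu)$ is consistent;*

(ii) *if $r_\theta(m)\le\varphi(m)$ for infinitely many $m$, then $\mu_n\to\delta_\theta$ a.s. $[P_\theta]$ along a nonrandom subsequence.*

*Proof.* The first step is a uniform bound of the kind used by Diaconis and Freedman (1990). For a probability $p$ on $\{1,\dots,m\}$, the set
$$O_p=\{\lambda\in L:\lambda(i)>e^{-1/m}p(i)\text{ for }i\le m\}$$
is open and nonempty. So $\mu(O_p)>0$. By Fatou's lemma $\mu(O_p)$ is lower semicontinuous in $p$, and it therefore has a positive minimum $b(m)$. Choose strictly increasing positive integers $N(m)\ge m\log(1/b(m))$.

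Suppose $U_n\le m$ and $n\ge N(m)$, and let $v=np_n$. Then
$$\int\lambda^v\,d\mu\ge b(m)e^{-n/m}p_n^v\ge e^{-2n/m}p_n^v .$$
For any $\lambda\in L$, put its missing mass on an extra state and apply Pinsker's inequality. This gives $\lambda^v\le p_n^v\exp\{-2n\,d(\lambda,p_n)^2\}$. Hence
$$\mu_n\{\lambda:d(\lambda,p_n)\ge\epsilon\}\le\exp\{-2n(\epsilon^2-1/m)\}.\tag{2}$$

Set $\varphi(m)=2^{-m}/N(m+1)$ and $S=\{m:r_\theta(m)\le\varphi(m)\}$. For $m\in S$ we have $P_\theta\{U_{N(m+1)}>m\}\le2^{-m}$. So almost surely, for all large $m\in S$, inequality (2) holds whenever $N(m)\le n\le N(m+1)$. Since $p_n\to\theta$ a.s., both assertions follow. ∎

**Remark 1.** Schwartz's condition need not hold here. A full prior may be concentrated on finitely supported distributions, and these are at infinite Kullback–Leibler divergence from every $\theta\in\Lambda_\infty$.

## 4. Bayes' estimates can be inconsistent at all heavier tails

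The sequence in Theorem 1 may have to be arbitrarily small.

**Theorem 2.** *For every positive sequence $\varphi$ and every $q\in L$ there is a regular prior $\mu$ such that, for all $\theta\in\Lambda$:*

(i) *if $r_\theta(m)\ge\varphi(m)$ for all large $m$, then $\mu_n\to\delta_q$ a.s. $[P_\theta]$;*

(ii) *if $r_\theta(m)\ge\varphi(m)$ for infinitely many $m$, then $\mu_n\to\delta_q$ a.s. $[P_\theta]$ along a nonrandom subsequence.*

**Corollary 1.** *Let $E$ be any subset of $\Lambda$.*

(a) *Some full prior is inconsistent at every $\theta\in E$ if and only if there is a positive sequence $\varphi$ such that each $\theta\in E$ has $r_\theta(m)\ge\varphi(m)$ for infinitely many $m$.*

(b) *Some full prior realizes a map on $E$ with no fixed point if and only if there is a positive sequence $\varphi$ such that each $\theta\in E$ has $r_\theta(m)\ge\varphi(m)$ for all large $m$.*

Two lemmas are needed. The first bounds the sample size in terms of the largest observation.

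**Lemma 1.** *Given a positive sequence $\varphi$, choose strictly increasing integers $N(m)$ with $e^{-N(m)\varphi(m)}\le2^{-m}$. Suppose $S=\{m:r_\theta(m)\ge\varphi(m)\}$ is infinite. Then, a.s. $[P_\theta]$, $U_n\to\infty$, and $n\le N(U_n)$ for all large $n$ of the form $N(m)$ with $m\in S$. If $S$ contains all large integers, then a.s. $n\le N(U_n)$ for all large $n$.*

*Proof.* Since $\theta\in\Lambda_\infty$, we have $U_n\to\infty$ a.s. For $m\in S$,
$$P_\theta\{U_{N(m)}\le m\}=(1-r_\theta(m))^{N(m)}\le2^{-m}.$$
So a.s. $U_{N(m)}\ge m+1$ for all large $m\in S$. For such $m$, and $N(m)\le n\le N(m+1)$, it follows that $n\le N(m+1)\le N(U_n)$. ∎

For $M\ge2$, let $\Delta_M$ be the set of $\lambda\in\Lambda$ with $\lambda(i)>0$ exactly when $i\le M$. Given $q\in L$, define $q^{[M]}\in\Delta_M$ by adding the same constant to each of the numbers $(1-1/M)q(i)$, $i\le M$, so as to make their sum $1$. The constant lies in $(0,1/M]$, so $q^{[M]}\to q$.

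The second lemma says that a separate prior may be chosen for each value of the largest observation. Its mechanism, in which a remote observation discredits the earlier components of a mixture, comes from the proof of Freedman's Theorem 5.

**Lemma 2.** *For each $M\ge2$, let $N(M)$ be a positive integer and $\nu_M$ a prior concentrated on $\Delta_M$. There is a regular prior $\mu$ such that*
$$W(\mu[v],\nu_M[v])\le3/M$$
*for every $M\ge2$ and every count vector $v$ with top $M$ and $|v|\le N(M)$.*

*Proof.* Let $V_M$ be the finite set of these count vectors. For $v\in V_M$, the map $\nu\mapsto\nu[v]$ is weak\* continuous at $\nu_M$, because $\lambda^v$ is continuous and has positive $\nu_M$-integral. So there is a prior $\nu'_M$ with a positive Lebesgue density on $\Delta_M$ such that
$$W(\nu'_M[v],\nu_M[v])\le1/M,\qquad v\in V_M .$$
Let $b_M=\min_{v\in V_M}\int\lambda^v\,d\nu'_M$, a number in $(0,1]$.

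Choose positive weights $w_M$, $M\ge2$, with sum $1$ and $w_{M+1}=w_Mb_M/(8M)$. Then
$$\sum_{M'>M}w_{M'}\le w_Mb_M/(4M).$$
Next choose positive numbers $\gamma(i)$, $i\ge2$, so small that for every $M\ge 2$,
$$\gamma(M)\le \frac{w_Mb_M}{4M},\qquad \Gamma_M:=\sum_{i>M}\gamma(i)\le\min\Big\{\frac1M,\frac1{2N(M)}\Big\}.$$
For $\lambda\in\Delta_M$, let $g_M(\lambda)$ have coordinates $(1-\Gamma_M)\lambda(i)$ for $i\le M$ and $\gamma(i)$ for $i>M$. This is a positive member of $\Lambda$, within $d$-distance $1/M$ of $\lambda$. Let $\nu''_M$ be the image of $\nu'_M$ under $g_M$, and put
$$\mu=\sum_Mw_M\nu''_M .$$
This prior is nonatomic. Its carrier contains the points $g_M(q^{[M]})$, which tend to $q$, for every $q\in L$. So $\mu$ is regular.

Fix $v\in V_M$. The map $g_M$ multiplies $\lambda^v$ by the constant $(1-\Gamma_M)^{|v|}\ge\frac12$. Consequently $\nu''_M[v]$ is the image of $\nu'_M[v]$ under $g_M$, and these two measures are within $1/M$ of each other. Also, the $M$th component of $\mu$ contributes at least $w_Mb_M/2$ to $\int\lambda^v\,d\mu$.

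On the earlier components, $\lambda^v\le\lambda(M)=\gamma(M)$. The later components have total weight at most $w_Mb_M/(4M)$. So all the other components together contribute at most $w_Mb_M/(2M)$, and their posterior weight is at most $1/M$. Thus $W(\mu[v],\nu''_M[v])\le1/M$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 2.* Take $N$ from Lemma 1, and apply Lemma 2 with $\nu_M$ the point mass at $q^{[M]}$. Whenever $M=U_n\ge2$ and $n\le N(M)$,
$$W(\mu_n,\delta_q)\le3/M+d(q^{[M]},q).$$
Now use Lemma 1. ∎

*Proof of Corollary 1.* Necessity in (a) and (b) follows from parts (i) and (ii) of Theorem 1, respectively. For sufficiency, note that either tail condition forces $E\subset\Lambda_\infty$, and apply Theorem 2 with a finitely supported $q$. ∎

**Remark 2.** In Theorem 2, let $\varphi\to0$ and let $q$ be finitely supported. The Bayes estimate can then converge to $\theta$, even in probability, only on
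$$\bigcup_k\{\theta\in\Lambda:r_\theta(m)\le\varphi(m)\text{ for all }m\ge k\}.$$
These sets are compact and nowhere dense in $\Lambda$. So "first category" in Freedman's Remark 6 can be replaced by "contained in a $\sigma$-compact set with any prescribed rate of tail decay." By Theorem 1, the set of consistency always contains a union of this form, for some other positive sequence.

**Remark 3.** Let $\pi$ be any probability on $\Lambda_\infty$, such as a Dirichlet prior with infinitely supported base measure. Choose $\varphi(m)>0$ with $\pi\{\theta:r_\theta(m)<\varphi(m)\}\le2^{-m}$. By the Borel–Cantelli lemma, the prior of Theorem 2 leads to $q$ from $\pi$-almost every $\theta$.

## 5. Limits of the posterior are tail monotone

The limit is now allowed to depend on $\theta$.

**Theorem 3.** *Let $E$ be a $\sigma$-compact subset of $\Lambda_\infty$, and let $T:E\to L$. Assume at least one of the following.*

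(A) *$T$ is constant on the intersection of $E$ with each tail class.*

(B) *$E$ is a countable union of compact sets, on each of which every coordinate of $T$ is bounded away from $0$.*

(C) *The values of $T$ and the members of $E$ are positive, and $E$ contains every positive distribution that is tail equivalent to one of its members.*

*Then the following are equivalent.*

(i) *Some prior realizes $T$ in probability.*

(ii) *$T$ is tail monotone and of the first Baire class.*

(iii) *Some regular prior realizes $T$.*

*The implication from* (i) *to* (ii) *holds for every $E\subset\Lambda_\infty$ and every $T:E\to L$.*

Condition (A) permits zero coordinates and substochastic limits. Condition (B) covers every continuous positive map on a $\sigma$-compact family, and every positive map on a countable family. The next two corollaries illustrate the extreme cases.

**Corollary 2.** *Let $E\subset\Lambda_\infty$ be $\sigma$-compact, with no two members tail equivalent. A map $T:E\to L$ is realized by a regular prior if and only if it is of the first Baire class.*

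Here (A) and (1) hold trivially. The corollary applies to the geometric family, and to the Poisson family shifted to $I$. It gives the example in Section 1.

**Corollary 3.** *Let $\pi$ be a probability on $\{2,3,\dots\}$ charging every point. For $0<s<1$ put $\theta_s(1)=s$ and $\theta_s(i)=(1-s)\pi(i)$, $i\ge2$. Let $f:(0,1)\to(0,1)$. Some prior realizes $\theta_s\mapsto\theta_{f(s)}$ if and only if $f$ is nondecreasing.*

*Proof.* All the $\theta_s$ have the same $t_K$. Only the first coordinate of $x_K(\theta_s)$ varies, and it is proportional to $\xi=s/(1-s)$. So (1) reads
$$\sum_j(\xi_{j+1}-\xi_j)\log f(s_j)\le0 .$$
For cycles of length two, this says that $f$ is nondecreasing. Conversely, let $f$ be nondecreasing. The $j$th term is at most $\int_{\xi_j}^{\xi_{j+1}}\log f(s(\xi))\,d\xi$, and these integrals sum to $0$. A monotone function is of the first Baire class, and (B) holds by taking compact intervals of $s$. ∎

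In Theorem 3, (iii) plainly implies (i). That (ii) implies (iii) is proved in Section 6.

*Proof that* (i) *implies* (ii). The topological part is a standard observation about consistent estimates; compare [2] and [11]. Let $f_{n,i}(\theta)$ be the $P_\theta$-expectation of the $i$th coordinate of the Bayes estimate, taken as $0$ where undefined. Then
$$|f_{n,i}(\theta)-f_{n,i}(\theta')|\le n\|\theta-\theta'\|,$$
and $f_{n,i}(\theta)\to T(\theta)(i)$ on $E$ by bounded convergence. So $T$ is of the first Baire class.

Now fix $K$ and a cycle as in Definition 2. For each $m\ge1$, construct random count vectors $v^1,\dots,v^k$, with $v^{k+1}=v^1$, as follows. The coordinates of $v^j$ are independent Poisson variables with means $m\theta_j(i)/r_{\theta_j}(K)$. For $i>K$ these means do not depend on $j$, and we use *the same* variable for all $j$.

The vector $v^j$ is distributed as the counts in a sample from $\theta_j$ whose size is an independent Poisson variable with mean at least $m$. Hence, as $m\to\infty$,
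$$\mu[v^j]\to\delta_{T(\theta_j)},\qquad (v^j_i/m)_{i\le K}\to x_K(\theta_j)$$
in probability.

Fix $\epsilon>0$. Let $B_j$ be the neighborhood of $T(\theta_j)$ on which $|\log\lambda(i)-\log T(\theta_j)(i)|<\epsilon$ for all $i\le K$. Put $Z_j=\int\lambda^{v^j}d\mu$. With probability tending to $1$, we have $Z_j>0$ and $\mu[v^j](B_j)\ge\frac12$ for every $j$. The vectors $v^j$ and $v^{j+1}$ agree beyond $K$, so on this event
$$\frac{Z_{j+1}}{Z_j}\ge\int_{B_j}\prod_{i\le K}\lambda(i)^{v^{j+1}_i-v^j_i}\,d\mu[v^j]
\ge\frac12\exp\Big\{\sum_{i\le K}\Big[(v^{j+1}_i-v^j_i)\log T(\theta_j)(i)-\epsilon|v^{j+1}_i-v^j_i|\Big]\Big\}.$$
The product of the left sides around the cycle is $1$. Take logarithms, divide by $m$, let $m\to\infty$, and then let $\epsilon\to0$. The result is (1). ∎

## 6. Tail monotone maps are limits of the posterior

Throughout this section $E$ is nonempty, and the hypotheses of Theorem 3 and its condition (ii) are in force.

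The construction has three steps. First, among distributions with a given tail $t_K$, cyclic monotonicity yields a finite list of candidate heads. With suitable prior weights, the likelihood selects from this list a head close to that of $T(\theta)$. Second, very small probabilities on the states beyond $K$ make the posterior identify the observed counts at those states, and so choose the appropriate list. Third, Lemma 2 combines these priors while $K$ tends slowly to infinity.

The first step uses Rockafellar's (1966) convex potential, much as Rochet (1987) does in mechanism design. Its quadratic correction is the one that defines power diagrams [1].

Let $f_{n,i}$ be continuous functions on $E$ converging to $T(\cdot)(i)$. For positive integers $l,n_1$ and rational $\xi_1,\dots,\xi_l$, consider the relatively closed set
$$\{\theta\in E:|f_{n,i}(\theta)-\xi_i|\le1/l\text{ for all }i\le l,\ n\ge n_1\}.$$
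For each $l$ these sets cover $E$, and their images under $T$ have $d$-diameter at most $2/l+2^{-l}$. Enumerate all of them as $F_1,F_2,\dots$. Thus
$$\text{for each }\theta\in E\text{ and }\epsilon>0,\text{ some }F_j\text{ contains }\theta\text{ and has }\operatorname{diam}T(F_j)\le\epsilon.\tag{3}$$

Write $E$ as the union of nonempty compact sets $E_1\subset E_2\subset\cdots$. Under (B), take these to be finite unions of the sets given there.

Until the end of the proof of Lemma 5, $K$ is fixed, and $x,t$ stand for $x_K,t_K$. A *fiber* is a nonempty set of the form $\{\theta\in E_K:t(\theta)=\tau\}$. A fiber is compact, and $x$ maps it homeomorphically into $R^K$.

**Lemma 3.** *On each fiber $C$ there is a bounded map $a\mapsto y_a\in R^K$ which satisfies* (1) *for all cycles in $C$, with $y_a$ in place of $y_K(a)$, and for which*
$$\sum_{i\le K}e^{y_a(i)}\le1,\qquad|e^{y_a(i)}-T(a)(i)|\le1/K\quad(i\le K).$$

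*Proof.* Under (A), $T$ has a constant value $q$ on $C$. Use the constant map given by $e^{y_a(i)}=(1-1/K)q(i)+1/K^2$.

Under (B) or (C), use $y_a=y_K(a)$. Only boundedness needs proof, and under (B) it is assumed. Under (C), choose $\epsilon>0$ so that all coordinates of $x$ are at least $2\epsilon$ on $C$. Let $b$ be the distribution with the same tail $t$ as the members of $C$ and with $x(b)=(\epsilon,\dots,\epsilon)$. Then $b\in E$. The coordinates of $y_a$ are nonpositive, so (1) for the cycle $a,b$ gives
$$\epsilon\,y_a(i)\ge\langle x(a)-x(b),y_a\rangle\ge\langle x(a)-x(b),y_K(b)\rangle .$$
The right side is bounded on $C$. ∎

For $a,\theta\in E_K$, call $a$ a *proxy* for $\theta$ if $a$ belongs to each of $F_1,\dots,F_K$ that contains $\theta$. The set $O_a$ of $\theta\in E_K$ for which $a$ is a proxy is obtained by removing from $E_K$ those $F_j$, $j\le K$, which miss $a$. So $O_a$ is open in $E_K$ and contains $a$.

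A *menu* is a nonempty finite subset of $E_K$ together with, for each of its points $a$, an affine function
$$s_a(\xi)=c_a+\sum_{i\le K}\xi(i)\log q_a(i),\qquad\xi\in R^K,$$
where
$$q_a(i)>0,\qquad u_a:=1-\sum_{i\le K}q_a(i)>0,\qquad|q_a(i)-T(a)(i)|\le2/K .\tag{4}$$
The menu *serves* $\theta\in E_K$ if every one of its points $a$ that maximizes $s_a(x(\theta))$ is a proxy for $\theta$.

**Lemma 4.** *For each fiber $C$, some menu serves every point of $C$.*

*Proof.* Write $x_a=x(a)$, and take $y_a$ from Lemma 3. Fix $a_0\in C$ and define
$$G(\xi)=\sup\Big\{\sum_{j=0}^{k-1}\langle x_{a_{j+1}}-x_{a_j},y_{a_j}\rangle+\langle\xi-x_{a_k},y_{a_k}\rangle\Big\},$$
the supremum being over $k\ge0$ and $a_1,\dots,a_k\in C$. By (1), $G(x_{a_0})=0$. The slopes $y_a$ are bounded, so $G$ is finite and Lipschitz on $R^K$. Appending $a$ to a chain shows that
$$G(\xi)\ge G(x_a)+\langle\xi-x_a,y_a\rangle,\qquad a\in C,\ \xi\in R^K.\tag{5}$$

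Let $|\cdot|_2$ be the Euclidean norm. For each $a\in C$ choose $\rho_a>0$ such that $\theta\in C$ and $|x(\theta)-x_a|_2<\rho_a$ imply $\theta\in O_a$. Choose $\eta>0$ with $2\eta x_a(i)\le1/(2K)$ for all $a\in C$ and $i\le K$. Put
$$h(\xi)=\eta|\xi|_2^2-K^{-1}\sum_{i\le K}\xi(i),$$
$$s_a(\xi)=G(x_a)+\langle\xi-x_a,y_a\rangle+\eta\big(\rho_a^2-|\xi-x_a|_2^2\big)+h(\xi).$$
The quadratic terms cancel, so $s_a$ is affine, with slopes
$$\log q_a(i)=y_a(i)+2\eta x_a(i)-1/K .$$
The ratio $q_a(i)/e^{y_a(i)}$ lies between $e^{-1/K}$ and $e^{-1/(2K)}$. Hence (4) follows from Lemma 3.

The set $\{s_a>G+h\}$ is open and contains $x_a$. Finitely many of these sets cover the compact set $x(C)$; let their indices form the menu. If $\theta\in C$ and $a$ is a maximizer at $\xi=x(\theta)$, then (5) gives
$$G(\xi)+h(\xi)<s_a(\xi)\le G(\xi)+h(\xi)+\eta\big(\rho_a^2-|\xi-x_a|_2^2\big).$$
So $|\xi-x_a|_2<\rho_a$, and $a$ is a proxy for $\theta$. ∎

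**Lemma 5.** *There are $\delta>0$ and $n_0$, depending on $K$, with the following property. For every $M\ge K+2$ and every positive integer $N$ there is a prior $\nu$, concentrated on a finite subset of $\Delta_M$, such that*
$$\nu[v]\big\{\lambda:\ \max_{i\le K}|\lambda(i)-T(a)(i)|\le2/K\text{ for some proxy }a\text{ for }\theta\big\}\ge1-2/K\tag{6}$$
*whenever $\theta\in E_K$, the count vector $v$ has top $M$, and*
$$n_0\le|v|\le N,\qquad\big\|v/|v|-\theta\big\|\le\delta,\qquad\theta(M)\le\delta.\tag{7}$$

*Proof.* We first reduce to finitely many menus. For $\tau\in t(E_K)$, take a menu serving the fiber over $\tau$. The points of $E_K$ which it does not serve form a compact set: the finite union, over its points $a$, of the parts of $E_K\setminus O_a$ where $a$ is a maximizer. The image of this set under $t$ is compact and omits $\tau$. So the menu serves all $\theta\in E_K$ with $t(\theta)$ close enough to $\tau$.

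By compactness there are finitely many centers $\tau_j$, radii $\sigma_j>0$ and menus $\mathcal M_j$ such that the balls of radius $\sigma_j$ about $\tau_j$ cover $t(E_K)$, and $\mathcal M_j$ serves every point of
$$\Theta_j=\{\theta\in E_K:\|t(\theta)-\tau_j\|\le3\sigma_j\}.$$
For $a\in\mathcal M_j$, the set $\Theta_j\setminus O_a$ is compact, and $a$ is nowhere a maximizer on it. So there is one $\kappa>0$ such that, for every $j$,
$$s_a(x(\theta))\le\max_{b\in\mathcal M_j}s_b(x(\theta))-3\kappa\qquad(a\in\mathcal M_j,\ \theta\in\Theta_j\setminus O_a).\tag{8}$$
None of these objects depends on $M$ or $N$.

Next we define $\nu$. Let $z=(z_i)_{K<i<M}$ range over the integer vectors with $0\le z_i\le N$, and put $m(z)=\sum z_i$. Regard $z/m(z)$ as a tail by appending zeros. Let $j(z)$ be the least $j$ with $\|z/m(z)-\tau_j\|\le2\sigma_j$. If $m(z)=0$, or if there is no such $j$, let $j(z)=1$.

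Let $A$ be a large number. For each $z$ and each $a\in\mathcal M_{j(z)}$, define
$$\lambda_{z,a}(i)=\begin{cases}q_a(i),&i\le K,\\ \exp\{-A(2N+1-2z_i)\},&K<i<M,\end{cases}$$
and put the remaining mass on state $M$. As $A\to\infty$, the middle coordinates tend to $0$ and $\lambda_{z,a}(M)\to u_a>0$. So $\lambda_{z,a}\in\Delta_M$ for large $A$. Give the index $(z,a)$ probability proportional to
$$\exp\Big\{m(z)c_a-A\sum_iz_i^2\Big\},$$
and let $\nu$ be the resulting distribution of $\lambda_{z,a}$.

Let $v$ have top $M$ and $|v|\le N$. Up to a factor that does not depend on $(z,a)$, the prior probability of $(z,a)$ times $\lambda_{z,a}^v$ equals
$$\exp\Big\{-A\sum_{K<i<M}(z_i-v_i)^2\Big\}\;e^{m(z)c_a}\;\lambda_{z,a}(M)^{v_M}\prod_{i\le K}q_a(i)^{v_i}.$$
As $A\to\infty$, the posterior distribution of the index therefore converges. In the limit $z$ equals $z^0=(v_i)_{K<i<M}$, and $a\in\mathcal M_{j(z^0)}$ has probability proportional to
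$$e^{mc_a}\,u_a^{v_M}\prod_{i\le K}q_a(i)^{v_i},\qquad m=m(z^0).\tag{9}$$
There are only finitely many such $v$. Fix $A$ so large that, for each of them, the posterior probability of every set of indices is within $1/K$ of its limit.

By (4), it remains to choose $\delta$ and $n_0$, independently of $M$ and $N$, so that under (7) the distribution (9) gives mass at most $1/K$ to the points which are not proxies for $\theta$.

Let $r_*=\min_{\theta\in E_K}r_\theta(K)>0$, and require $6\delta\le r_*$. Assume (7), so that $v_M/|v|\le2\delta$. Let $p$ be $v/|v|$ with its $M$th coordinate replaced by $0$. Then $\|p-\theta\|\le3\delta$. Thus $m/|v|=\sum_{i>K}p(i)$ is within $3\delta$ of $r_\theta(K)$, and $m\ge|v|r_*/2$. Write $\hat x=(v_i/m)_{i\le K}$ and $\hat t=z^0/m$. These are the head and tail of $p/(m/|v|)$, so
$$\|\hat x-x(\theta)\|+\|\hat t-t(\theta)\|\le12\delta/r_*^2,\qquad v_M/m\le4\delta/r_* .$$
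Expression (9) equals $e^{m\hat s_a}$, where
$$\hat s_a=s_a(\hat x)+(v_M/m)\log u_a .$$
The menus are finite and finite in number. So $\delta$ can be chosen, independently of $M$ and $N$, to ensure that
$$\|\hat t-t(\theta)\|\le\min_j\sigma_j,\qquad|\hat s_a-s_a(x(\theta))|\le\kappa$$
for all points $a$ of all the menus.

The first inequality shows that $\|\hat t-\tau_j\|\le2\sigma_j$ for some $j$, and then that $\theta\in\Theta_{j(z^0)}$. By the second inequality and (8), each point that is not a proxy for $\theta$ has probability at most $e^{-\kappa m}\le e^{-\kappa n_0r_*/2}$ under (9). Choose $n_0$ so that this bound, multiplied by the size of the largest menu, is at most $1/K$. ∎

*Proof that* (ii) *implies* (iii). Now let $K$ vary, and write $\delta(K)$ and $n_0(K)$ for the constants of Lemma 5. Choose integers $n_K\ge\max\{1,n_0(K)\}$ such that
$$\sup_{\theta\in E_K}P_\theta\{\|p_n-\theta\|>\delta(K)\text{ for some }n\ge n_K\}\le2^{-K}.\tag{10}$$
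To see that this is possible, take $R$ with $r_\theta(R)\le\delta(K)/4$ on $E_K$, note that
$$\|p_n-\theta\|\le2\sum_{i\le R}|p_n(i)-\theta(i)|+2r_\theta(R),$$
and apply Hoeffding's inequality to the first $R$ coordinates.

Next choose strictly increasing integers $M_K\ge K+2$ with
$$\sup_{\theta\in E_K}r_\theta(M_K-1)\le\min\{\delta(K),\,2^{-K}/n_K\}.$$
For $\theta\in E_K$ it follows that
$$P_\theta\{U_{n_K}\ge M_K\}\le2^{-K},\qquad\theta(M)\le\delta(K)\quad(M\ge M_K).\tag{11}$$

Let $\varphi(m)=\min_{\theta\in E_m}r_\theta(m)>0$, and take $N(\cdot)$ from Lemma 1. For $M_K\le M<M_{K+1}$, let $\nu_M$ be the prior which Lemma 5 provides for $K$, $M$ and $N(M)$. For $2\le M<M_1$, let $\nu_M$ be any prior on $\Delta_M$. Let $\mu$ be the regular prior given by Lemma 2.

Fix $\theta\in E$. It belongs to $E_m$ for all large $m$, so $r_\theta(m)\ge\varphi(m)$ for all large $m$. By Lemma 1, (10), (11) and the Borel–Cantelli lemma, the following hold a.s. $[P_\theta]$:

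- $U_n\to\infty$, and $n\le N(U_n)$ for all large $n$;
- for all large $K$, we have $U_{n_K}<M_K$, and $\|p_n-\theta\|\le\delta(K)$ for every $n\ge n_K$.

Consider such a sample sequence. For large $n$, put $v=np_n$ and $M=U_n$, and define $K$ by $M_K\le M<M_{K+1}$. Both $M$ and $K$ tend to infinity with $n$. Eventually $U_n\ge M_K>U_{n_K}$, and so $n>n_K$. Thus (7), and hence (6) for $\nu_M$, holds for all large $n$.

Given $\epsilon>0$, choose $F_j$ as in (3). Once $K\ge j$, every proxy $a$ for $\theta$ lies in $F_j$, so $d(T(a),T(\theta))\le\epsilon$. Lemma 2 and (6) now give
$$W(\mu_n,\delta_{T(\theta)})\le\frac3M+\frac4K+2^{-K}+\epsilon$$
for all large $n$. Hence $\mu_n\to\delta_{T(\theta)}$, and Theorem 3 is proved. ∎

**Remark 4.** Conditions (A), (B) and (C) were used only to obtain the bounded slopes of Lemma 3. I do not know whether (ii) implies (iii) for every positive map on every $\sigma$-compact subset of $\Lambda_\infty$. Maps which have zero coordinates and fail (A) are also not covered by the sufficiency proof.

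## References

[1] Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* **16** 78–96.

[2] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[3] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[4] Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18** 1317–1327.

[5] Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, Colloques Internationaux du CNRS, Paris.

[6] Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[7] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

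[8] Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

[9] Huttegger, S. M., Walsh, S. and Zaffora Blando, F. (2025). Schnorr randomness and effective Bayesian consistency and inconsistency. arXiv:2501.11210.

[10] Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

[11] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

[12] Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[13] Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* **16** 191–200.

[14] Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* **17** 497–510.

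[15] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **4** 10–26.
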